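# Directed Exploration at the Scale of the Source Task

Claude

*Autonomous unpublished manuscript*

## Abstract

An intertask mapping usually sends many state-action pairs of a large target task to the same pair of a small source task, yet guarantees for action-value transfer count the pairs of the target. We ask whether the cost of exploration can instead scale with the number $d$ of source pairs. In the spirit of weak admissible heuristics, we assume only that the source table can be corrected to rank first, and value correctly, one good action per state. The values it gives to other actions may be far from the truth. We show that, for fixed accuracy and discount, the number of steps needed with $K\le d$ actions is $\tilde\Theta(dK)$, however large the target. Earlier results either require every action-value to be representable or give bounds that grow like $d^K$. The difficulty is that corrections to shared values can destroy optimism in a cascade of length $d$. Our algorithm, a market of priority lists, shortens the cascade to $\log_2 d$. It takes exponential time, and we also give a fast algorithm that needs $\tilde O(d^2)$ steps.

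**Keywords:** Reinforcement Learning, Transfer Learning, Directed Exploration, State-Action Aggregation, Sample Complexity

## 1. Introduction

Action-value transfer starts a reinforcement learning (RL) agent in a target task with values copied from a source task through an intertask mapping [Taylor et al., 2007]. Mann and Choe [2012] showed that directed exploration needs very little from these values. It is enough that they form a *weak admissible heuristic*, meaning that one near-optimal action in each state is valued optimistically. Their sample complexity bound is proportional to the number of target pairs that the heuristic fails to eliminate, which is at least the number of target states. Golowich and Moitra [2022] use a closely related condition and obtain regret bounds in terms of the target pairs whose predicted values are misleading.

Intertask mappings, however, are typically many-to-one. The mapping in the experiments of Mann and Choe [2012] ignores one joint of an arm. A single wrong source value is then copied to many target pairs, and each copy is corrected separately. Why not correct it once, in the source table?

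Sharing corrections is known to work when all pairs with the same image have nearly the same optimal value. Dong et al. [2019] prove regret $\tilde O(\sqrt{dT})$ in that case, for a table of $d$ entries and $T$ episodes of fixed length, plus a term for the approximation error. Their assumption constrains every action, which is the requirement that weak admissibility was designed to remove. Abstractions that preserve only the optimal action and its value have been studied when whole states are grouped [Li et al., 2006]. Algorithms for adversarially varying transitions can explore such abstractions [Tian et al., 2021; Appel and Kosoy, 2025]. To use them here, one must group states whose $K$ actions have the same $K$ images, which gives up to $d^K$ groups. To our knowledge, no bound polynomial in $d$ and $K$ was known outside the bandit case, where one can run Exp4 over all rankings of the table [Auer et al., 2002; Kleinberg et al., 2010].

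We extend weak admissibility to shared tables and determine how the cost of exploration depends on $d$ and $K$:

1. A greedy algorithm needs $\tilde O(dp)$ steps, where $p\le d$ is the length of the longest chain of table entries that override one another.
2. A market algorithm needs $\tilde O(dK)$ steps, whatever the value of $p$. This is our main result. It makes no assumption about the dynamics or about gaps between values.
3. Every algorithm needs $\Omega(d\min\{K,p\})$ steps. Thus the better of the two bounds is optimal, and the cost linear in $d$ alone obtained by Dong et al. [2019] is impossible under the weaker assumption.

Section 2 gives background. Section 3 defines weak admissible tables and treats the greedy algorithm. Section 4 presents the market, and Section 5 gives lower bounds. We discuss limitations in Section 6 and conclude in Section 7.

## 2. Background

The target task is a finite Markov decision process $\langle S,A,P,R,\gamma\rangle$ with $K=|A|$ actions and unknown $P$ and $R$. At step $t$ the agent takes action $a_t$ in state $s_t$, receives a reward $r_t\in[0,1]$ with mean $R(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. There are no resets. We write $H=1/(1-\gamma)$ and $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The optimal values $V^*$ and $Q^*$ lie in $[0,H]$.

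We measure performance by

$$\mathrm{Loss}(T)=\sum_{t=1}^T\big(V^*(s_t)-G_t\big),\qquad G_t=\sum_{j\ge0}\gamma^j r_{t+j}.$$

The ratio $\mathrm{Loss}(T)/T$ is a form of the average loss of Strehl and Littman [2008]. The number of steps an algorithm *needs* is the time after which this ratio is below a given tolerance.

A function $W:S\times A\to[0,H]$ is an $\alpha$-weak admissible heuristic [Mann and Choe, 2012] if every state $s$ has an action $\tilde a$ with

$$V^*(s)-\alpha\le Q^*(s,\tilde a)\le W(s,\tilde a).\tag{1}$$

We call $\tilde a$ a *witness*, and we do not require $\alpha$ to be minimal.

Let $C$ be the set of source state-action pairs, which we call *cells*, and let $d=|C|$. We describe an intertask mapping by a nonempty set $C(s)\subseteq C$ of cells *present* at each target state $s$, and an action $a(s,c)$ recommended by each $c\in C(s)$. The agent knows both. A mapping $h:S\times A\to C$ gives $C(s)=\{h(s,a):a\in A\}$ and $a(s,h(s,a))=a$.

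This description covers the usual variations. If $h$ merges actions of one state, we tag its cells with the target action, which multiplies $d$ by at most $K$. Unmapped pairs can be given extra cells. Several mappings can be used together by taking the disjoint union of their cells.

A *table* is a function $\theta:C\to[0,H]$, and $V_\theta(s)=\max_{c\in C(s)}\theta(c)$. The agent starts with a transferred table $w_0$. The choice $w_0\equiv H$ transfers the mapping and nothing else.

## 3. Sharing Corrections with Weak Admissible Tables

Consider a task with $\gamma=0$ and two states that are visited alternately.

| State | First action | Second action |
|---|---|---|
| $s_1$ | cell $c_1$, reward $0.9$ | cell $c_2$, reward $0$ |
| $s_2$ | cell $c_2$, reward $0.8$ | cell $c_3$, reward $0.6$ |

No table approximates $Q^*$. Uniform exploration would estimate $c_2$ at $0.4$ and then choose the wrong action in $s_2$. Nevertheless, the table $(0.9,0.8,0.6)$ selects the best action in both states and values it correctly. Its error at $s_1$ is harmless because $c_1$ overrides $c_2$ there. The following definitions describe this situation.

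**Definition 1** *A **ranked table** is a table $w$ with a total order $\succ$ on $C$ such that $c\succ c'$ implies $w(c)\ge w(c')$. The **lead** at $s$ is the first cell of $C(s)$ in this order, and $\pi_w(s)$ is the action it recommends.*

*A cell $c$ has **depth** $1$ if it leads wherever it is present. Otherwise its depth is one more than the largest depth of a cell $c'\ne c$ that leads at a state where $c$ is present. The depth of the table is the largest depth of a cell.*

Depth is well defined and at most $d$, because $c'\succ c$ in the recursion.

**Definition 2** *The transferred table $w_0$ is an **$\alpha$-weak admissible table** if there is a ranked table $w\le w_0$ such that, for every state $s$,*

$$V^*(s)-\alpha\ \le\ Q^*(s,\pi_w(s))\ \le\ V_w(s)\ \le\ V^*(s)+\alpha.\tag{2}$$

*It has depth at most $p$ if $w$ can be chosen with depth at most $p$.*

The agent knows neither $w$, nor its order, nor $\alpha$.

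For a one-to-one mapping $h$, Definition 2 is exactly condition (1) for $W=w_0\circ h$. Indeed, (2) makes $\pi_w(s)$ a witness. Conversely, given one witness per state, lower its cell to $Q^*(s,\tilde a)$, lower all other cells to zero, and rank those last. The result has depth at most $2$.

With $w_0\equiv H$, the definition also covers the $\alpha$-error aggregations of Dong et al. [2019]: let $w(c)$ be the largest optimal action-value in cell $c$. It covers the $a^*$-irrelevance abstractions of Li et al. [2006] as well, with one cell for each abstract state and action.

We first replace $w$ by a table whose lead actions earn at least what they promise.

**Lemma 1** *If $w_0$ is an $\alpha$-weak admissible table of depth at most $p$, then there is a ranked table $w\le w_0$ of depth at most $p$ such that, for every $s$,*

$$V^*(s)-3\alpha H\ \le\ V_w(s)\ \le\ R(s,\pi_w(s))+\gamma PV_w(s,\pi_w(s)).\tag{3}$$

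**Proof** Let $u$ satisfy (2), and put $a=\pi_u(s)$ and $\beta=(2+\gamma)\alpha$. Since $V_u\ge V^*-\alpha$,

$$R(s,a)+\gamma PV_u(s,a)\ge Q^*(s,a)-\gamma\alpha\ge V_u(s)-\beta .$$

Let $w=\max(u-\beta H,0)$, with the same order. Then $V_w\ge V^*-\alpha-\beta H=V^*-3\alpha H$. The second inequality of (3) is trivial if $V_w(s)=0$. Otherwise, using $\beta H-\beta=\gamma\beta H$,

$$V_w(s)=V_u(s)-\beta H\le R(s,a)+\gamma P(V_u-\beta H)(s,a)\le R(s,a)+\gamma PV_w(s,a).\qquad\blacksquare$$

In the analysis of our algorithms, $w$ denotes the table of Lemma 1. Fix $\epsilon,\delta\in(0,1]$ and put

$$b=\frac{\epsilon}{2H},\qquad \eta=\frac{b}{16H^2}.$$

Following the elimination argument of Mann and Choe [2012], call a cell $c$ *eliminated* if $w_0(c)<V^*(s)-3\alpha H-\epsilon$ at every state $s$ where it is present. Let $X$ be the number of eliminated cells. By (3), leads are not eliminated, so $d-X\ge1$.

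Both of our algorithms maintain a table $\theta$. Let $\theta_t$ be this table when $a_t$ is taken, and define the *surplus*

$$\xi_t=r_t+\gamma V_{\theta_t}(s_{t+1})-V_{\theta_t}(s_t)+b\ \in[-H,2H].$$

The next lemma is a telescoping argument of a kind familiar for decreasing value estimates [Efroni et al., 2019].

**Lemma 2** *Consider a run in which (i) $\theta\le w_0$ and $\theta$ never increases, (ii) a cell is lowered only when it attains $V_\theta(s)$ at some state $s$, and (iii) $\theta\ge w-b/2$ at all times. Then no eliminated cell is ever lowered. If also $\sum_{t\le T}\xi_t\ge-B$, then*

$$\mathrm{Loss}(T)\le(\epsilon+3\alpha H)T+HB+(d-X+2)H^2 .$$

**Proof** If $c$ attains $V_\theta(s)$, then $w_0(c)\ge V_\theta(s)\ge V^*(s)-3\alpha H-b/2$, so $c$ is not eliminated.

Let $e_t=V_{\theta_t}(s_t)-G_t\in[-H,H]$. Since $G_t=r_t+\gamma G_{t+1}$,

$$e_t=b-\xi_t+\gamma\big[V_{\theta_t}(s_{t+1})-V_{\theta_{t+1}}(s_{t+1})\big]+\gamma e_{t+1}.$$

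The brackets sum to at most the total decrease of the table, which is at most $(d-X)H$. Summing over $t$ gives

$$(1-\gamma)\sum_{t\le T}e_t\le bT+B+(d-X)H+2H.$$

Finally, $V^*(s_t)-G_t\le e_t+3\alpha H+b/2$, and $Hb+b/2\le\epsilon$. ∎

Each algorithm has a step size $\Delta$. A *height* is a multiple of $\Delta$ in $[0,H]$, and $\theta$ starts as $w_0$ rounded down to heights. The first algorithm lowers a cell once enough evidence has accumulated, much as Delayed Q-learning does [Strehl et al., 2006].

> **SharedGreedy.** Let $\Delta=b/(2p)$ and $\tau=\eta^{-1}\ln\frac{dH}{\Delta\delta}$. Each cell has an account, initially zero. In state $s_t$, choose $c\in C(s_t)$ with the largest $\theta(c)$, take action $a(s_t,c)$, and add $\xi_t$ to the account of $c$. If the account falls below $-\tau$, lower $\theta(c)$ by $\Delta$ and reset the account to zero.

**Theorem 3** *Let $w_0$ be an $\alpha$-weak admissible table of depth at most $p\le d$. With probability at least $1-\delta$, SharedGreedy satisfies, for all $T$,*

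$$\mathrm{Loss}(T)\le\Big(\epsilon+\frac{3\alpha}{1-\gamma}\Big)T+O\left(\frac{p\,(d-X)}{\epsilon^2(1-\gamma)^6}\ln\frac{2d}{\epsilon\delta(1-\gamma)}\right).$$

The proof is in the Appendix. One may always take $p=d$.

The factor $p$ comes from a cascade that can occur even with two actions. Let $\gamma=0$ and $w_0\equiv1$. Suppose that state $i$ offers cell $c_i$ with reward $1$ and cell $c_{i+1}$ with reward $0$, and that the states are visited in order, each for a long time. If ties are broken unfavorably, then $c_2$ sinks one step below $c_1$, next $c_3$ sinks one step below $c_2$, and so on. Yet every cell except the last is worth $1$ where it leads. To keep the total error small, SharedGreedy must use steps of order $1/d$, which makes every necessary correction $d$ times slower. A similar cascade underlies the classical quadratic mistake bound for decision lists [Helmbold et al., 1990].

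## 4. Stopping the Cascade with a Market of Lists

To stop the cascade, the agent must learn which cell overrides which without recording the answer in the values. We therefore let priority lists choose the actions, and use the table only to set the return that these actions must achieve.

Each height $\ell>0$ has its own *market*. Its traders are all nonempty lists $\sigma$ of distinct cells $c$ with $w_0(c)\ge\ell$. A list of length $k$ starts with wealth $(2d)^{-k}$, so each market starts with total wealth at most $1$. A list is *awake* at $s$ if it contains a cell of $C(s)$. It then *votes* for $a(s,c)$, where $c$ is its first such cell.

> **ListMarket.** Let
> $$\Delta=\frac{b}{2\log_2(2d)},\qquad \Lambda=\frac{2H}{\Delta\delta},\qquad L=\lceil2\log_2(4d^2\Lambda)\rceil .$$
> Each cell has a counter, initially zero. In state $s_t$, repeat the following until an action is taken.
>
> 1. Let $\ell=V_\theta(s_t)$. If $\ell=0$, take the action of any present cell. Otherwise, let $Z(a)$ be the total wealth of the lists in market $\ell$ that vote for $a$.
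> 2. **Bet.** If $Z(a)\ge1$ for some $a$, take such an action. Multiply the wealth of each list in market $\ell$ that voted for it by $1+\eta\xi_t/Z(a)$.
> 3. **Subsidize.** If there is no such action, choose $c\in C(s_t)$ with $\theta(c)=\ell$. Double the wealth of every list in market $\ell$ that contains $c$, and increment the counter of $c$. If the counter reaches $L$, lower $\theta(c)$ by $\Delta$ and reset the counter to zero.

Letting hypotheses bid for control is an old idea [Baum, 1999; Oesterheld et al., 2023], and Appel and Kosoy [2025] use a betting market for estimation. The doubling resembles the promotion step of Winnow [Littlestone, 1988]. The new element is the way subsidies are tied to the lowering of values.

**Theorem 4** *Let $w_0$ be an $\alpha$-weak admissible table of any depth. With probability at least $1-\delta$, ListMarket satisfies, for all $T$,*

$$\mathrm{Loss}(T)\le\Big(\epsilon+\frac{3\alpha}{1-\gamma}\Big)T+O\left(\frac{K\,(d-X)}{\epsilon^2(1-\gamma)^6}\,\ln(2d)\,\ln\frac{2d}{\epsilon\delta(1-\gamma)}\right).$$

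*On the same event, every action $a_t$ is recommended by a cell $c\in C(s_t)$ with $w_0(c)\ge V^*(s_t)-3\alpha H-\epsilon$.*

The proof is in the Appendix. In particular, the average loss is at most $2\epsilon+3\alpha/(1-\gamma)$ after

$$\tilde O\left(\frac{K(d-X)}{\epsilon^3(1-\gamma)^6}\right)$$

steps. The number of target states does not appear, even inside a logarithm. The last claim of the theorem says that actions with low transferred values are still never tried.

Two observations drive the proof. First, a subsidy costs less than $K$, because it is paid only when all $K$ actions lack support. Wealth is never negative, so the initial wealth and the subsidies bound what the bets can lose.

Second, suppose that $k$ cells deserving a higher value have sunk to height $\ell$ or below. The list of exactly these cells, in their correct order, votes correctly in market $\ell$. After $\tilde O(k)$ doublings it is rich enough to block further subsidies for its cells. A cell needs $L$ subsidies to sink again, and $L$ is large enough that at most half of the $k$ cells can do so. The cascade therefore ends after $\log_2d$ heights.

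## 5. Hard Tasks and Lower Bounds

The dependence on $d$, $K$ and $p$ cannot be improved, apart from logarithms.

**Theorem 5** *Let $K\ge2$, $2\le p\le d$, $\gamma\in[0,1)$ and $0<\epsilon\le1/80$. There are a mapping with $d$ cells, a table $w_0$, and a finite family of tasks with $K$ actions, in each of which $w_0$ is a $0$-weak admissible table of depth at most $p$, with the following property. For every algorithm and every*

$$1\le T\le\frac{d\min\{K,p\}}{25600\,\epsilon^2(1-\gamma)^2},$$

*some task in the family has $E[\mathrm{Loss}(T)]>\epsilon T$.*

The hard tasks repeatedly retire their best action, a device from lower bounds for sleeping bandits [Kleinberg et al., 2010]. In these tasks the transferred table already gives $V^*$ exactly, so the entire cost lies in learning the order.

Since $\mathrm{Loss}(T)\le HT$, taking $\delta=\epsilon/H$ turns Theorems 3 and 4 into bounds in expectation. Hence, for $\alpha=0$, fixed $\gamma$ and a fixed small tolerance, the minimax number of steps is

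$$\tilde\Theta\big(d\min\{K,p\}\big).$$

Definition 2 adds two things to (1): the witness must be the lead, and its corrected value must not exceed $V^*+\alpha$. Both come for free when the mapping is one-to-one. Neither can be dropped when cells are shared.

**Proposition 6** *(a) For every $T$ there is a family of tasks with $d=K=2$ in which $w_0\circ h$ satisfies (1) with $\alpha=0$ and $V_{w_0}=V^*$, but every algorithm has $E[\mathrm{Loss}(T)]\ge T/2$ on some member.*

*(b) For all large $n$ there is a family with $K=2$, $d=2n$ and $H=n$, in each member of which a ranked table $w\le w_0$ satisfies the first two inequalities of (2) with $\alpha=0$, but every algorithm has $E[\mathrm{Loss}(T)]\ge T/32$ at $T=2^{n-7}$ on some member.*

Both results are proved in the Appendix. Part (b) uses the standard hidden-path construction, as in Krishnamurthy et al. [2016].

## 6. Discussion

The upper bounds use Definition 2 only through Lemma 1. For an arbitrary mapping, the algorithms therefore compete with any ranked table $w\le w_0$ that satisfies the second inequality of (3), with $V_w$ in place of $V^*-3\alpha H$. (SharedGreedy also needs a bound on its depth.) To compete with $V^*$ itself, the mapping must be fine enough to express $V^*$, and this is a real restriction.

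Our results have several limitations. The bounds match in $d$, $K$ and $p$, but not in accuracy and discount: the number of steps is of order $H^6/\epsilon^3$ in the upper bounds and $H^2/\epsilon^2$ in the lower bound. Under their stronger assumption, Dong et al. [2019] have the better dependence on accuracy. We bound average loss, whereas Mann and Choe [2012] bound the total number of poor timesteps, and their optimality loss is $\alpha H$ where ours is $3\alpha H$. We report no experiments.

Finally, ListMarket stores exponentially many lists, while SharedGreedy only scans the present cells. The fast algorithm is optimal when $p=O(K)$. We do not know whether $\tilde O(dK)$ steps can be achieved in polynomial time in general.

## 7. Conclusion

Weak admissibility extends to many-to-one intertask mappings, and with it the cost of exploration depends on the size of the source table instead of the size of the target task. If the table can represent one good action per state, then $\tilde\Theta(dK)$ steps are necessary and sufficient in the worst case for $K\le d$. Compared with a table that represents every action-value, the price is a factor of $K$, up to logarithms.

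## Appendix

In Sections A.1–A.3, $w$ is the ranked table of Lemma 1, and $\bar w$ is $w$ rounded down to heights. Initially $\theta\ge\bar w>w-\Delta$. There are at most $H/\Delta$ positive heights. A step with $V_{\theta_t}(s_t)=0$ has $\xi_t>0$, and neither algorithm lowers a cell below zero. Both algorithms satisfy conditions (i) and (ii) of Lemma 2 by construction.

### A.1. Trusted Steps

**Definition 3** *Step $t$ is **trusted** if $\theta_t\ge w-b/2$, $a_t=\pi_w(s_t)$, and $V_w(s_t)\ge V_{\theta_t}(s_t)$.*

Let $\mathcal F_t$ be the history up to and including the choice of $a_t$. It determines whether step $t$ is trusted.

**Lemma 7** *Let $\kappa_t\in[0,\eta]$ be $\mathcal F_t$-measurable and equal to zero on untrusted steps. For any $\lambda\ge1$, with probability at least $1-1/\lambda$,*

$$\prod_{t\le n}(1+\kappa_t\xi_t)>1/\lambda\quad\text{for all }n .$$

**Proof** On a trusted step, (3) gives

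$$E[\xi_t\mid\mathcal F_t]\ge R(s_t,a_t)+\gamma PV_w(s_t,a_t)-\gamma b/2-V_w(s_t)+b\ge b/2 .$$

We have $|\kappa_t\xi_t|\le2H\eta\le1/2$, and $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$. Since $8\eta H^2=b/2$,

$$E\big[(1+\kappa_t\xi_t)^{-1}\mid\mathcal F_t\big]\le1-\kappa_tb/2+8\kappa_t^2H^2\le1 .$$

The reciprocal of the product is therefore a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it ever reaches $\lambda$ with probability at most $1/\lambda$. ∎

### A.2. Proof of Theorem 3

Say that a step is *charged to* $(c,\ell)$ if it chooses cell $c$ while $\theta(c)=\ell$. For each cell $c$ and positive height $\ell$, apply Lemma 7 with $\lambda=dH/(\Delta\delta)$, taking $\kappa_t=\eta$ on trusted steps charged to $(c,\ell)$ and $\kappa_t=0$ otherwise. Use $1+z\le e^z$ and a union bound. With probability at least $1-\delta$, for every such $(c,\ell)$, the total surplus of the trusted steps charged to it always stays above $-\tau$. Assume this event.

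We claim that at all times, for every cell,

$$\theta(c)\ge\bar w(c)-(\operatorname{depth}(c)-1)\Delta.\tag{4}$$

This holds initially, and it implies $\theta\ge w-p\Delta=w-b/2$.

Suppose that (4) first fails at a cell $c$ of depth $i$. Then $c$ has just been lowered from height $\ell=\bar w(c)-(i-1)\Delta>0$. Consider any step $t$ charged to $(c,\ell)$. If the lead at $s_t$ were a cell $c'\ne c$, it would have depth at most $i-1$ and $\bar w(c')\ge\bar w(c)$. Then (4) would give $\theta_t(c')\ge\ell+\Delta$, contradicting the greedy choice of $c$. So $c$ was the lead and $V_w(s_t)=w(c)\ge\ell$, which makes the step trusted.

The account of $c$ therefore stayed above $-\tau$, and $c$ was not lowered. This contradiction proves (4), and with it condition (iii) of Lemma 2.

Every chosen cell attains $V_{\theta_t}(s_t)$, so it is not eliminated, as in the proof of Lemma 2. Thus at most $(d-X)H/\Delta$ pairs $(c,\ell)$ with $\ell>0$ are charged. The total surplus charged to each is always at least $-\tau-H$. Lemma 2 applies with

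$$B=(d-X)(\tau+H)H/\Delta .$$

Substituting $H/\Delta=4pH^2/\epsilon$ and $\eta=\epsilon/(32H^3)$ gives the theorem. ∎

### A.3. Proof of Theorem 4

There are at most $dLH/\Delta$ subsidies in any run, so the loop in ListMarket always ends. The main step is to show that the table remains optimistic.

**Lemma 8** *With probability at least $1-\delta$, ListMarket keeps $\theta\ge w-b/2$ at all times.*

**Proof** *The good event.* Fix a positive height $\ell$ and a nonempty set $J\subseteq C$. Let $\kappa_t^{\ell,J}=\eta/Z(a_t)$ if step $t$ is a trusted bet in market $\ell$ and $C(s_t)\cap J\ne\emptyset$. Let $\kappa_t^{\ell,J}=0$ otherwise. Bets have $Z(a_t)\ge1$, so Lemma 7 applies with $\lambda=\Lambda d^{|J|}$. Since

$$\frac H\Delta\sum_{J\ne\emptyset}\frac1{\Lambda d^{|J|}}=\frac{H}{\Delta\Lambda}\Big(\big(1+\tfrac1d\big)^d-1\Big)\le\delta,$$

with probability at least $1-\delta$ we have

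$$\prod_{t\le n}\big(1+\kappa_t^{\ell,J}\xi_t\big)>\frac1{\Lambda d^{|J|}}\qquad\text{for all }\ell,\ J\text{ and }n.\tag{5}$$

Assume (5). Because it holds for all $J$ at once, we may apply it to sets that depend on the run.

*The sunken cells.* The claim holds initially because $\Delta\le b/2$. Suppose that it later fails, and stop the run at the first moment when some cell $c^\circ$ has $\theta(c^\circ)<w(c^\circ)-b/2$. Let $\theta^\circ$ be the table at that moment and let $x=\bar w(c^\circ)$. Then $\theta^\circ(c^\circ)=x-i\Delta$ for an integer $i\ge1$. For each height $\ell\le x$, define

$$J_\ell=\{c\in C:\ w(c)\ge x\ \text{ and }\ \theta^\circ(c)\le\ell\}.$$

We will show that

$$|J_{\ell-\Delta}|\le|J_\ell|/2\qquad\text{for }\ell=x,\ x-\Delta,\ \dots,\ x-(i-1)\Delta.\tag{6}$$

Fix such an $\ell$. It is positive, and $c^\circ\in J_{\ell-\Delta}\subseteq J_\ell$. Let $k=|J_\ell|$, and let $\sigma$ list $J_\ell$ in the order $\succ$. Its cells satisfy $w_0(c)\ge x\ge\ell$, so $\sigma$ trades in market $\ell$.

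*The list votes correctly.* Consider a bet in market $\ell$, at a step $t$ of the stopped run, at which $\sigma$ is awake. Let $c'$ be the lead at $s_t$. Some cell of $J_\ell$ is present, so $w(c')\ge x$. Also,

$$\theta^\circ(c')\le\theta_t(c')\le V_{\theta_t}(s_t)=\ell .$$

Hence $c'\in J_\ell$, and $\sigma$ votes for $\pi_w(s_t)$. Moreover, $V_w(s_t)\ge x\ge\ell$, and $\theta_t\ge w-b/2$ because the run has not yet stopped.

So $\sigma$ takes part in this bet exactly when the step is trusted. It follows that the bets multiply its wealth by exactly the product in (5) for the pair $(\ell,J_\ell)$.

*The list cannot be doubled often.* Let $m$ be the number of times that $\sigma$ is doubled in the stopped run. Every cell of $J_{\ell-\Delta}$ started at height at least $x$ and is now below $\ell$. It therefore received $L$ subsidies in market $\ell$, each of which doubled $\sigma$. Thus

$$m\ge L\,|J_{\ell-\Delta}|\ge1 .$$

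Just before its last doubling, $\sigma$ contained a present cell and so was awake. No action had support $1$ or more, so its wealth was less than $1$. By (5),

$$(2d)^{-k}\,2^{m-1}\,\frac1{\Lambda d^k}<1 .$$

Therefore

$$m<1+k\log_2(2d^2)+\log_2\Lambda\le k\log_2(4d^2\Lambda)\le kL/2 .$$

The two bounds on $m$ prove (6).

*Conclusion.* Iterating (6) gives $1\le|J_{x-i\Delta}|\le d\,2^{-i}$, so $i\le\log_2d$. Then

$$\theta^\circ(c^\circ)>w(c^\circ)-(1+\log_2d)\Delta=w(c^\circ)-b/2,$$

contrary to the choice of $c^\circ$. ∎

**Proof** (of Theorem 4) Assume the event of Lemma 8. A subsidized cell attains $V_\theta(s_t)$, so it is not eliminated. Hence there are at most $(d-X)LH/\Delta$ subsidies.

Consider the total wealth of all markets. It starts at no more than $H/\Delta$. A subsidy doubles only awake lists, whose combined wealth is $\sum_aZ(a)<K$, so it adds less than $K$. A bet changes the total by

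$$Z(a_t)\cdot\eta\xi_t/Z(a_t)=\eta\xi_t .$$

Wealth stays nonnegative because every multiplier is at least $1/2$. Steps that are not bets occur at height zero and have $\xi_t>0$. Therefore, for all $T$,

$$\sum_{t\le T}\xi_t\ \ge\ -\frac{H}{\eta\Delta}\big(1+K(d-X)L\big)\ =:\ -B .$$

Here $H/(\eta\Delta)=128H^5\log_2(2d)/\epsilon^2$ and $L=O\big(\ln\frac{2dH}{\epsilon\delta}\big)$. Lemma 2 now gives the bound on the loss.

Finally, an action taken at height $\ell$ is recommended by a present cell $c$ with $w_0(c)\ge\ell$. Since

$$\ell=V_{\theta_t}(s_t)\ge V^*(s_t)-3\alpha H-b/2,$$

the last claim follows. ∎

### A.4. Proof of Theorem 5

*The tasks.* Let $k=\min\{K,p\}$, $g=8\epsilon/H\le1/10$ and $n_m=\lfloor m/(25g^2)\rfloor$. Form $\lfloor d/k\rfloor$ disjoint groups of $k$ cells, leaving any other cells unused. Time is divided into phases. Each group in turn has phases indexed by $m=k,k-1,\dots,2$, and phase $m$ lasts $n_m$ steps. The total length is

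$$T_0=\Big\lfloor\frac dk\Big\rfloor\sum_{m=2}^kn_m\ \ge\ \frac d{2k}\cdot\frac{k^2/2}{50g^2}=\frac{dkH^2}{12800\,\epsilon^2}\ \ge\ 2H .$$

The states are pairs $(t,U)$, where $t\le T_0$ lies in phase $m$ of some group and $U$ is an $m$-element subset of that group. The cells present are those of $U$. The first $m$ actions correspond to these cells in a fixed way, and any further actions duplicate the first. The initial state contains the whole first group.

A task is specified by an order on each group. In state $(t,U)$, the first cell of $U$ in this order pays a Bernoulli reward with mean $1/2+g$. The other cells pay Bernoulli rewards with mean $1/2$.

Transitions do not depend on the action. The clock advances, and $U$ is unchanged within a phase. At the end of a phase the first cell of $U$ is removed, or, if $m=2$, the set is replaced by the whole next group. After step $T_0$ the task enters an absorbing state with one present cell, where every action has mean reward $1/2+g$.

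In every task $V^*\equiv(1/2+g)H$. Let $w=w_0$ equal this constant, ranked by any order extending the orders of the groups. Then (2) holds with $\alpha=0$. Cells of different groups are never present together, so the depth is at most $k\le p$.

*The loss.* Draw the orders independently and uniformly. Given the history at the start of a phase with set $U$ of size $m$, the lead is uniform on $U$. The states within the phase reveal nothing further about it.

We now use the standard bandit argument [Auer et al., 2002]. Let $\mathbb P_c$ be the law of the actions and rewards in the phase when the lead is $c$. Let $\mathbb P_0$ be their law when all means are $1/2$. If $N_c$ counts the plays of $c$ in the phase, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_c)=-\tfrac12\ln(1-4g^2)\,E_0[N_c]\le3g^2E_0[N_c].$$

By the Pinsker and Jensen inequalities, the probability that a given step of the phase plays the lead is at most

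$$\frac1m+\sqrt{\frac{3g^2n_m}{2m}}\le\frac12+\sqrt{\frac3{50}}<\frac34 .$$

Hence $E[r_t]\le1/2+g-g/4$ for $t\le T_0$, and $E[r_t]=1/2+g$ afterwards. For $t\le T_0/2$ we have $T_0-t+1\ge H$, so

$$E[V^*(s_t)-G_t]\ge\frac{gH}4\big(1-\gamma^H\big)\ge2\epsilon\,(1-1/e)>\epsilon .$$

Every $T$ in the theorem is at most $T_0/2$. The expected loss averaged over tasks thus exceeds $\epsilon T$, and so it does for some task. ∎

### A.5. Proof of Proposition 6

(a) Take a deterministic chain of $T+1$ states whose last state is absorbing. In each state, one of the two actions pays $1$ and the other pays $0$. Choose the paying actions independently and uniformly. Map each pair to a cell named by its action, and let $w_0\equiv H=V^*$. Each of the first $T$ steps visits a new state and so has expected reward $1/2$. Therefore $E[V^*(s_t)-G_t]\ge1/2$ for $t\le T$.

(b) Let $\gamma=1-1/n$. The states are the binary strings of length less than $n$, starting from the empty string, and an action appends a bit. When a string of length $n$ is completed, the task returns to the empty string. The reward is $1$ if the completed string equals a uniformly drawn secret $z$. All other rewards are $0$.

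Map each pair to the cell given by the length of its string and its action. Let $w=w_0\equiv H$, and rank first the cells that agree with $z$. The lead action is optimal on prefixes of $z$, and both actions are optimal elsewhere. So the first two inequalities of (2) hold with $\alpha=0$.

From any state a reward can be reached within $2n$ steps, so $V^*\ge\gamma^{2n}\ge1/16$. Until the first reward, the observations do not depend on $z$, and at most $2T/n$ strings are completed in $2T$ steps. For $T=2^{n-7}$, the probability of any reward in the first $2T$ steps is thus at most $1/(64n)$. For $t\le T$ and large $n$,

$$E[G_t]\le\frac1{64}+n\gamma^T\le\frac1{32},$$

which gives $E[\mathrm{Loss}(T)]\ge T/32$.

In both parts the bound holds on average over the family, and hence for some member. ∎
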